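# A uniform bound on the energy speed of multiple correlated-try MCMC methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

For high-dimensional product targets, the diffusion speed of one coordinate of the multiple correlated-try Metropolis algorithm can be made arbitrarily large by enlarging the pool of Gaussian proposals. We ask whether the whole chain can be accelerated in this way. To this end we study the limiting mean square increment of the log-density, which we call the energy speed.

We show that if candidates are weighted by a power $\pi^\beta$ of the target, with $\beta\ge0$ and $\beta\neq1/2$, the energy speed is bounded uniformly in the number of proposals and in their covariance. Its supremum has exact order $(2\beta+1)^2/(2\beta-1)^2$. For these weights and the standard normal target in dimension $T$, the spectral gap is $O(1/T)$ uniformly over pools of at most $\exp(T^{1/3})$ proposals, an order already attained by the Metropolis algorithm. The energy speed becomes unbounded with square-root weights, and also when common random numbers replace the auxiliary sample.

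*MSC:* 60F05; 60G15; 65C40

*Keywords:* Multiple-try Metropolis; Correlated proposals; Optimal scaling; Spectral gap; Displacement interpolation

---

The multiple-try Metropolis algorithm of Liu, Liang and Wong [11] chooses its next move among $K$ proposals and restores reversibility by drawing an auxiliary pool. Craiu and Lemieux [8] allowed the proposals to be dependent, which gives the multiple correlated-try Metropolis (MCTM) algorithm. Bédard, Douc and Moulines [2] introduced a variant (MTM-C) in which the auxiliary pool is built from the same random numbers as the proposals.

For product targets and weights proportional to the target density, it is proved in [2] that one coordinate of these chains converges to a Langevin diffusion. Its speed $\lambda$ depends on $K$ and on the covariance $\Sigma$ of the pool. Following [15], this speed is used there as the single measure of efficiency and is maximized over $\Sigma$. The optimal values grow with $K$, and they are in fact unbounded (see Proposition 5).

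In this paper we show that this gain does not extend to the chain as a whole. The obstruction is the energy $-\ln\pi$, which has its own speed $\mu$ (Theorem 1). Our main result, Theorem 2, states that for the MCTM algorithm with Gaussian proposals and weights $\pi^\beta$, $\beta\ge0$, $\beta\ne1/2$,

$$\frac1{15}\Big(\frac{2\beta+1}{2\beta-1}\Big)^2\le\sup_{K,\Sigma}\mu\le416\Big(\frac{2\beta+1}{2\beta-1}\Big)^2 .$$

The case $\beta=1$ includes every design tabulated in [2]: independent, extreme antithetic, optimized covariance and hit-and-run.

The closest earlier result is due to Caracciolo, Pelissetto and Sokal [5]. They proved that the mean square energy increment of a Metropolis algorithm with one proposal is at most $8/\mathrm e^2$, and deduced lower bounds on autocorrelation times. With $K$ proposals, the same reasoning and a union bound give order $(\ln K)^2$, which cannot be improved for general weights (Proposition 6).

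For the spectral gap, the best bound we know that covers arbitrary dependence is that of Pozza and Zanella [13, Theorem 3]. For Gaussian proposals with a common variance, any reversible selection rule and the standard normal target on $\mathbb R^T$, it reads $C(\ln K+\ln T)^2/T$. For the algorithms of Theorem 2 and $K\le\exp(T^{1/3})$, Theorem 3 removes the logarithms. The resulting order $1/T$ is attained with $K=1$ [1].

Other weaknesses of the weights $\pi$ are known for independent proposals. Gagnon, Maire and Zanella [10] show that the ideal scheme $K=\infty$ stalls in the tails of a normal target. Caprio, Power and Wang [4] show that, for that target, the gap vanishes as $K\to\infty$ with the dimension and step size fixed. These results do not allow the scales and correlations to be retuned with $K$. That the log-density may behave differently from a coordinate has been observed for other samplers in [3,16].

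Section 1 defines the algorithms and the energy speed. Section 2 states the uniform bounds for the MCTM algorithm, and Section 3 shows that they fail for the MTM-C algorithm. Section 4 discusses particular covariances and other weights. All proofs are in the Appendix.

## 1. Multiple-try algorithms and their energy speed

The target is $\pi_T(x)=\prod_{t=1}^Tf(x_t)$ on $\mathbb R^T$. We use the following assumptions, the first of which is that of [2].

(A1) The density $f$ is positive and of class $C^2$, $[\ln f]''$ is bounded and Lipschitz, and $\int f\,|[\ln f]'|^4<\infty$.

(A2) The variance $\mathcal V$ of $\ln f$ under $f$ is finite.

Set $\mathcal I=\int f\,([\ln f]')^2$.

### 1.1. The MCTM and MTM-C algorithms

Let $\mathcal C_K^+$ be the set of nonnegative definite $K\times K$ matrices with positive diagonal, and fix $\Sigma\in\mathcal C_K^+$. A *weight function* is a map $w:\mathbb R\to(0,\infty)$ such that $\ln w$ is Lipschitz. The *power weights* $w(l)=\mathrm e^{\beta l}$, $\beta\ge0$, select candidates proportionally to $\pi_T^\beta$. From the state $x$, one iteration is as follows.

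**Algorithm 1** (*MCTM*).

(a) Draw i.i.d. vectors $U_t=(U_t^i)_{i=1}^K\sim\mathcal N(0,\Sigma)$, $1\le t\le T$. Set $Y^i=x+T^{-1/2}U^i$ and $\Lambda^i=\ln\pi_T(Y^i)-\ln\pi_T(x)$.

(b) Select an index $j$ with probability proportional to $w(\Lambda^j)$.

(c) Independently for each $t$, draw $D_t$ from $\mathcal N(0,\Sigma)$ conditioned on $D^j_t=-U_t^j$. Set $\tilde Y^{j,i}=Y^j+T^{-1/2}D^i$ and $\tilde\Lambda^{j,i}=\ln\pi_T(\tilde Y^{j,i})-\ln\pi_T(Y^j)$.

(d) Move to $Y^j$ with probability
$$1\wedge \mathrm e^{\Lambda^j}\,\frac{w(\tilde\Lambda^{j,j})\big/\sum_iw(\tilde\Lambda^{j,i})}{w(\Lambda^j)\big/\sum_iw(\Lambda^i)},$$
and otherwise stay at $x$.

**Algorithm 2** (*MTM-C*). Proceed as in Algorithm 1, but take $D=-U$ in step (c).

When $\Sigma$ has rank one, both algorithms reduce to the multiple-try hit-and-run algorithm of [2]. For general $\Sigma$, Algorithm 2 is a mixture of kernels of the form [2, Algorithm 2], because once the lines $\mathbb RU_t$ are given, any proposal determines all the others. It need not have the monotone quantile form of [2, Algorithm 4].

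In both algorithms, the probability of selecting and accepting $Y^j$ is

$$\alpha_j=\frac{w(\Lambda^j)}{\sum_iw(\Lambda^i)}\wedge\frac{\mathrm e^{\Lambda^j}w(\tilde\Lambda^{j,j})}{\sum_iw(\tilde\Lambda^{j,i})}.\tag{1}$$

For fixed $j$, the pair $(U,D)$ is exchangeable. Hence $(x,U,D)\mapsto(Y^j,D,U)$ is an involution preserving the product of Lebesgue measure and the law of $(U,D)$. It leaves $\pi_T(x)\alpha_j$ unchanged and reverses the sign of $\Lambda^j$. In particular, the chain $(\mathbf X_T[n],n\in\mathbb N)$ is $\pi_T$-reversible. We always take $\mathbf X_T[0]\sim\pi_T$.

### 1.2. The energy speed

Let $H_T=-\ln\pi_T$ and

$$\mu_T\triangleq\mathbb E\big[(H_T(\mathbf X_T[1])-H_T(\mathbf X_T[0]))^2\big]=\sum_{j=1}^K\mathbb E\big[(\Lambda^j)^2\alpha_j\big].$$

Denote by $\mathrm{Gap}_T$ the right spectral gap of the chain. Denote by $\tau_T$ the asymptotic variance of the ergodic averages of $H_T$, divided by the variance of $H_T$. Under (A2), the lag-one autocorrelation of $H_T$ is $1-\mu_T/(2T\mathcal V)$. As in [5], the variational formula for the gap and Jensen's inequality for the spectral measure give

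$$\mathrm{Gap}_T\le\frac{\mu_T}{2T\mathcal V},\qquad \tau_T\ge\frac{4T\mathcal V}{\mu_T}-1.\tag{2}$$

To describe the limit of $\mu_T$, choose $r\ge2$ and $u_1,\dots,u_K\in\mathbb R^r$ with $\langle u_i,u_j\rangle=\mathcal I\Sigma^{i,j}$. Put $\ell_i=|u_i|$ and, for $g\in\mathbb R^r$,

$$L_i(g)=\langle g,u_i\rangle-\ell_i^2/2,\qquad p_i(g)=\frac{w(L_i(g))}{\sum_kw(L_k(g))}.$$

Let $G,G'$ be independent standard Gaussian vectors in $\mathbb R^r$, and let $P_j$ be the orthogonal projection on $\mathbb Ru_j$. Define

$$\tilde G^j=\begin{cases}u_j-P_jG+(\mathrm I-P_j)G'&\text{for the MCTM algorithm},\\ u_j-G&\text{for the MTM-C algorithm},\end{cases}$$

and $A_j=p_j(G)\wedge \mathrm e^{L_j(G)}p_j(\tilde G^j)$. Finally, set

$$\lambda\triangleq\mathcal I^{-1}\sum_{j=1}^K\ell_j^2\,\mathbb E[A_j],\qquad\mu\triangleq\sum_{j=1}^K\mathbb E\big[L_j(G)^2A_j\big].\tag{3}$$

For $\beta=1$, $\lambda$ is the coordinate speed of [2, Eq. (22)]. We call $\mu$ the *energy speed*, for the following reason.

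**Theorem 1.** *Consider Algorithm 1 or 2 with $K$, $\Sigma$ and $w$ fixed.*

(i) *Under* (A1), *$\mu_T\to\mu$ as $T\to\infty$.*

(ii) *If $f$ is the standard normal density, the process*
$$E_T[s]=\frac{|\mathbf X_T[\lfloor Ts\rfloor]|^2-T}{\sqrt{2T}}$$
*converges weakly in the Skorokhod topology to the stationary solution of*
$$\mathrm dE[s]=-\mu E[s]\,\mathrm ds+\sqrt{2\mu}\,\mathrm dB[s],$$
*where $B$ is a standard Brownian motion.*

If the coordinates were independent Langevin diffusions of speed $\lambda$, the limit in (ii) would hold with $\lambda$ in place of $\mu$.

## 2. Energy speed of the multiple correlated-try Metropolis algorithm

For $\beta\ge0$, let

$$\kappa\triangleq\frac{|2\beta-1|}{2\beta+1}\in[0,1].$$

**Theorem 2.** *Consider Algorithm 1 with power weights and $\beta\ne1/2$. For every $K\ge1$, $\Sigma\in\mathcal C_K^+$ and $h\ge0$,*

$$\sum_{j=1}^K\mathbb E\big[A_j\mathbb 1\{|L_j(G)|>h\}\big]\le\exp(4-\kappa h/4).\tag{4}$$

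*Moreover,*

$$\frac1{15\kappa^2}\le\sup_{K\ge1}\ \sup_{\Sigma\in\mathcal C_K^+}\mu\le\frac{416}{\kappa^2}.\tag{5}$$

*Consequently, under* (A1) *and* (A2), *for every fixed $K$ and $\Sigma$,*

$$\limsup_{T\to\infty}T\,\mathrm{Gap}_T\le\frac{208}{\kappa^2\mathcal V},\qquad\liminf_{T\to\infty}\frac{\tau_T}T\ge\frac{\kappa^2\mathcal V}{104}.\tag{6}$$

Since $\Sigma$ is arbitrary, the proof cannot rely on a law of large numbers for the sum of the weights. It proceeds instead as follows. Suppose that increments of size $h$ are often accepted. By reversibility, so are increments of size $-h$, and optimal transport joins the two kinds of configurations by straight lines. Along these lines the total weight changes at the exponential rate $\beta-1/2$, which forces the competitors of the selected candidate to move too. Because the auxiliary pool is drawn afresh, a first moment count shows that too few competitors can move that far.

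For the normal target, the bound holds in every dimension, and the pool may depend on the dimension.

**Theorem 3.** *Let $f$ be the standard normal density and consider Algorithm 1 with power weights, $\beta\ne1/2$. There is a constant $C_\beta$, depending only on $\beta$, such that for all $T\ge1$, $K\le\exp(T^{1/3})$ and $\Sigma\in\mathcal C_K^+$,*

$$\mu_T\le C_\beta,\qquad\mathrm{Gap}_T\le\frac{C_\beta}T,\qquad\tau_T\ge\frac{2T}{C_\beta}-1.$$

For this target, the Metropolis algorithm with proposal variance $1/T$ has a gap of at least $c/T$, where $c>0$ is universal [1, Theorem 1]. Within the range of Theorem 3, the number of tries, their scales and their correlations therefore improve the gap by at most a constant factor.

## 3. Energy speed of the multiple-try Metropolis algorithm with common random numbers

Algorithms 1 and 2 have the same proposals and the same selection step. Changing only the auxiliary pool is nevertheless enough to remove the bound (5).

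**Theorem 4.** *Consider Algorithm 2 with $\beta=1$. As $K\to\infty$,*

$$\Big(\frac2{\ln2}-\mathrm o(1)\Big)\ln K\le\sup_{\Sigma\in\mathcal C_K^+}\mu\le8\ln K+3 .$$

The lower bound is obtained with a pool that fills a ball in a subspace of dimension about $2\log_2K$. The algorithm then behaves like a Gibbs update on this subspace. A single search direction is not enough, since the hit-and-run algorithm is covered by Theorem 2.

## 4. Discussion

### 4.1. Independent and antithetic proposals

The constant in (5) has not been optimized. For $\beta=1$ it improves on the bound $8\ln K+3$ of Lemma 7 only when $K$ is extremely large. For the covariances recommended in [2,8], a separate argument gives a much smaller constant.

**Proposition 5.** *Consider Algorithm 1 with $\beta=1$.*

(i) *If $\Sigma^{i,j}\le0$ for all $i\ne j$, then $\mu\le64/\pi$. If $\Sigma$ is diagonal, then $\mu\le32/\pi$.*

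(ii) *There is a universal $c>0$ such that, for all large $K$, every $K\times K$ correlation matrix with nonpositive off-diagonal entries has a multiple $\Sigma$ for which $\mathcal I\lambda\ge c\ln K$.*

Thus, when independent or extreme antithetic proposals are tuned to maximize $\lambda$, the ratio $\lambda/\mu$ tends to infinity with $K$. The equivalence of efficiency criteria invoked in [2, Section 4] concerns functions of one coordinate. For the energy it fails by an unbounded factor.

### 4.2. Other weights

The excluded exponent $\beta=1/2$ gives the square-root weights advocated in [6,10]. They satisfy the local balance identity $w(l)=\mathrm e^lw(-l)$. So does $w(l)=1+\mathrm e^l$, which weights a candidate $y$ by $\pi_T(x)+\pi_T(y)$.

**Proposition 6.** *Consider Algorithm 1.*

(i) *For $\beta=1/2$, $\sup_{\Sigma\in\mathcal C_K^+}\mu\sim8\ln K$ as $K\to\infty$.*

(ii) *For every weight function, $\mu\le(1+\ln2K)^2+1$. For $w(l)=1+\mathrm e^l$, $\sup_{\Sigma\in\mathcal C_K^+}\mu\sim(\ln K)^2$.*

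*In both cases, independent proposals achieve the stated equivalent.*

### 4.3. Conclusion of the discussion

Table 1 collects the results.

**Table 1.** Largest energy speed over all covariances, as $K\to\infty$.

| Algorithm | Weight of a candidate $y$ | $\sup_\Sigma\mu$ |
|---|---|---|
| MCTM | $\pi(y)^\beta$, $\beta\ge0$, $\beta\ne1/2$ | at most $416/\kappa^2$ |
| MCTM | $\pi(y)^{1/2}$ | $\sim8\ln K$ |
| MCTM | $\pi(x)+\pi(y)$ | $\sim(\ln K)^2$ |
| MTM-C | $\pi(y)$ | of order $\ln K$ |

With the usual weights, optimizing the covariance of the MCTM algorithm yields only a bounded gain for the energy. An unbounded gain requires different weights or a different auxiliary pool. The last three rows concern the energy speed only, and we do not claim matching lower bounds on the spectral gap. The exact constants in (5) and in Theorem 4 remain open.

## Appendix. On energy increments

Throughout, $\gamma$ is the standard Gaussian measure on $\mathbb R^r$, and $\varphi$ is the standard Gaussian density in the relevant dimension. We use two classical results.

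(P) (Prékopa [14].) Marginals of log-concave functions are log-concave.

(M) (McCann [12].) Let $\rho_0,\rho_1$ be Lebesgue probability densities on a Euclidean space, with finite second moments, and let $(Z_0,Z_1)$ be their optimal coupling for the quadratic cost. For each $t\in[0,1]$, the vector $Z_t=(1-t)Z_0+tZ_1$ has a density $\rho_t$, and
$$\rho_t(Z_t)\le\rho_0(Z_0)^{1-t}\rho_1(Z_1)^t\quad\text{a.s.}$$

Statement (M) is McCann's change of variables formula combined with $\det((1-t)\mathrm I+tA)\ge(\det A)^t$ for nonnegative definite $A$. Since $\varphi$ is log-concave, (M) remains true when all three densities are taken with respect to the standard Gaussian measure.

### A.1. Convergence of the energy

Let $\xi_t,\xi'_t$, $t\ge1$, be independent standard Gaussian vectors in $\mathbb R^r$. For a given $j$, the increments can be realized as

$$U_t^i=\mathcal I^{-1/2}\langle\xi_t,u_i\rangle,\qquad D_t^i=\mathcal I^{-1/2}\langle\tilde\xi_t,u_i\rangle,\tag{A.1}$$

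where $\tilde\xi_t=-P_j\xi_t+(\mathrm I-P_j)\xi_t'$ for Algorithm 1 and $\tilde\xi_t=-\xi_t$ for Algorithm 2. In both cases $\mathcal I\,\mathbb E[U_t^jD_t^i]=-\langle u_j,u_i\rangle$.

**Proof of Theorem 1.** (i) Under (A1), $f$, $f'$ and $f''$ are integrable. Hence $\int f'=\int f''=0$ and $\int f[\ln f]''=-\mathcal I$. Let $X\sim\pi_T$ and let $(v_t)$ be i.i.d. centered Gaussian variables independent of $X$. Taylor's formula and the law of large numbers give

$$\ln\frac{\pi_T(X+T^{-1/2}v)}{\pi_T(X)}=T^{-1/2}\sum_{t=1}^T[\ln f]'(X_t)v_t-\frac{\mathcal I}2\mathbb E[v_1^2]+\mathrm o_{\mathbb P}(1).$$

By (A1), the left-hand side is bounded in $L^4$. By the central limit theorem, $(\mathcal IT)^{-1/2}\sum_t[\ln f]'(X_t)(\xi_t,\xi'_t)$ converges in law to $(G,G')$. Taking $v=U^i$ and $v=U^j+D^i$, we find that

$$(\Lambda^i,\tilde\Lambda^{j,i})_{i=1}^K\Rightarrow\big(L_i(G),L_i(\tilde G^j)\big)_{i=1}^K.\tag{A.2}$$

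The quantity $\alpha_j$ is a bounded continuous function of this vector, and $(\Lambda^j)^2$ is uniformly integrable. This proves (i).

(ii) By rotation invariance, $|\mathbf X_T[n]|^2$ is a Markov chain. Its transitions can be computed at $x=(\varrho\sqrt T,0,\dots,0)$, $\varrho\ge0$, where

$$\Lambda^i=-\varrho U_1^i-\frac{|U^i|^2}{2T},\qquad\tilde\Lambda^{j,i}=-\varrho D_1^i-\frac{\langle U^j,D^i\rangle}T-\frac{|D^i|^2}{2T}.$$

Put $m_{k,T}(\varrho)=\sum_j\mathbb E[(\Lambda^j)^k\alpha_j]$ for this starting point, and $e=\sqrt{T/2}\,(\varrho^2-1)$. If $Y^j$ is accepted, $e$ changes by $\Delta e=-\sqrt{2/T}\,\Lambda^j$. Therefore

$$b_T(e)\triangleq T\,\mathbb E[\Delta e]=-\sqrt{2T}\,m_{1,T}(\varrho),\qquad T\,\mathbb E[(\Delta e)^2]=2m_{2,T}(\varrho),\qquad T\,\mathbb E|\Delta e|^3\le\frac{C(1+\varrho^3)}{\sqrt T}.$$

If $\varrho\to1$ as $T\to\infty$, then (A.2) holds with $(G,G')=-(\xi_1,\xi_1')$. Thus $m_{2,T}\to\mu$, locally uniformly in $e$.

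Since $\ln w$ is Lipschitz, $\ln\alpha_j$ is a Lipschitz function of $(\Lambda,\tilde\Lambda)$. So is $\alpha_j$, because $\alpha_j\le1$. It follows that

$$|m_{1,T}(\varrho)-m_{1,T}(\varrho')|\le C(1+\varrho+\varrho')|\varrho-\varrho'|,$$

and hence $|b_T(e)-b_T(e')|\le4C|e-e'|$ whenever $\varrho+\varrho'\ge1$. This applies when $e'=0$, and on any compact set for $T$ large. Stationarity gives $\mathbb E[b_T(E_T[0])]=0$, and $\mathbb E[E_T[0]^2]=1$, so $|b_T(0)|\le4C$. By the Arzelà–Ascoli theorem, $(b_T)$ is relatively compact for locally uniform convergence, and every limit point $b$ has linear growth.

We identify $b$ by stationarity, a device taken from [2, Lemma 8]. For $\psi\in C_c^\infty$, Taylor's formula in the identity $T\,\mathbb E[\psi(E_T[1/T])-\psi(E_T[0])]=0$ yields in the limit

$$0=\int(b\psi'+\mu\psi'')\varphi=\int(b(e)+\mu e)\,\varphi(e)\,\psi'(e)\,\mathrm de .$$

So $(b(e)+\mu e)\varphi(e)$ is constant, and this constant is zero since $b$ has linear growth.

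We have shown that the rescaled drift and variance converge locally uniformly to $-\mu e$ and $2\mu$, and that the rescaled third absolute moment tends to zero locally uniformly. Moreover $E_T[0]\Rightarrow\mathcal N(0,1)$, and the limiting martingale problem is well posed. These conditions imply the weak convergence [9, Chapter 7, Corollary 4.2]. □

### A.2. The uniform bound

Under $\gamma$, the variable $L_i$ has density

$$n_i(l)=c_i\,\mathrm e^{-l/2}\,\mathrm e^{-l^2/(2\ell_i^2)},\qquad c_i=\frac{\mathrm e^{-\ell_i^2/8}}{\ell_i\sqrt{2\pi}}.\tag{A.3}$$

Let $\gamma_i$ be the standard Gaussian measure on $u_i^\perp$. For $l\in\mathbb R$ and $z\in u_i^\perp$, set

$$g_i(l,z)=(1/2+l/\ell_i^2)\,u_i+z.$$

Then $L_i(g_i(l,z))=l$, and in these coordinates $\gamma$ is $n_i(l)\,\mathrm dl\,\gamma_i(\mathrm dz)$. Define

$$S_i(l,z)=n_i(l)\,p_i(g_i(l,z)),\qquad s_i(l)=\int S_i(l,z)\,\gamma_i(\mathrm dz),$$

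so that $\sum_i\int s_i=1$. Since $\mathrm e^ln_i(l)=n_i(-l)$, the measure $\mathbb E[A_i\mathbb 1\{L_i(G)\in\mathrm dl\}]$ has, for the MCTM algorithm, the density

$$\nu_i(l)=\iint S_i(l,z)\wedge S_i(-l,z')\,\gamma_i(\mathrm dz)\,\gamma_i(\mathrm dz').\tag{A.4}$$

For the MTM-C algorithm, the density is $\nu_i(l)=\int S_i(l,z)\wedge S_i(-l,-z)\,\gamma_i(\mathrm dz)$. In both cases $\nu_i$ is positive and even. With $\nu=\sum_i\nu_i$, we have $\int\nu\le1$ and $\mu=\int l^2\nu(l)\,\mathrm dl$.

The proof of Theorem 2 rests on three lemmas.

**Lemma 7.** *For power weights and either algorithm, $\nu$ is nonincreasing on $[0,\infty)$ and*
$$\mu\le\mathcal I\lambda\le8\ln K+3.$$

**Proof.** The function $\ln p_i=\beta L_i-\ln\sum_k\mathrm e^{\beta L_k}$ is concave, and a minimum of log-concave functions is log-concave. By (P), $\mathrm e^{l^2/(2\ell_i^2)}\nu_i(l)$ is log-concave. Being even, it is nonincreasing in $|l|$, which proves the first claim. Chebyshev's association inequality under $\mathcal N(0,\ell_i^2)$ then gives $\int l^2\nu_i\le\ell_i^2\int\nu_i$, so $\mu\le\mathcal I\lambda$.

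Finally, $\sum_i\mathbb E[A_i]\le1$ and $\mathbb E[A_i]\le\mathbb E[\mathrm e^{L_i(G)/2}]=\mathrm e^{-\ell_i^2/8}$. Hence

$$\mathcal I\lambda\le8\ln K+\sum_i(\ell_i^2-8\ln K)_+\,\mathrm e^{-\ell_i^2/8}\le8\ln K+8/\mathrm e.\qquad\square$$

In the rest of this subsection we consider the MCTM algorithm with power weights. For $h>0$, write

$$\sigma_i=\sigma_i(h)\triangleq s_i(h)+s_i(-h),\qquad\bar c_i\triangleq c_i\,\mathrm e^{-h^2/(2\ell_i^2)}.$$

By (A.3),

$$\bar c_i\,\mathrm e^{-l/2}\le n_i(l)\quad\text{for }|l|\le h,\text{ with equality at }l=\pm h.\tag{A.5}$$

**Lemma 8.** *For each $i$ and $h>0$ there is a random affine map $Z_i:[-h,h]\to u_i^\perp$ such that, for every $l\in[-h,h]$,*

$$\nu_i(h)\,\mathbb P(Z_i(l)\in\mathrm dz)\le\sigma_i\,\gamma_i(\mathrm dz),\tag{A.6}$$

$$\nu_i(h)\,\mathbb P(Z_i(l)\in\mathrm dz)\le\bar c_i\,\mathrm e^{-l/2}\,p_i(g_i(l,z))\,\gamma_i(\mathrm dz).\tag{A.7}$$

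**Proof.** By (A.4), the functions

$$\rho_\pm(z)=\frac1{\nu_i(h)}\int S_i(\pm h,z)\wedge S_i(\mp h,z')\,\gamma_i(\mathrm dz')$$

are probability densities with respect to $\gamma_i$. Bounding the minimum by its second argument gives $\nu_i(h)\rho_\pm\le\sigma_i$. In particular, both laws have finite second moments. Bounding it by its first argument gives

$$\nu_i(h)\rho_\pm(z)\le\bar c_i\,\mathrm e^{\mp h/2}\,p_i(g_i(\pm h,z)).$$

Let $(Z_i(-h),Z_i(h))$ be the optimal coupling of $\rho_-\gamma_i$ and $\rho_+\gamma_i$, and interpolate linearly. Then (A.6) and (A.7) hold at $l=\pm h$. The densities with respect to $\gamma_i$ on their right-hand sides are log-concave functions of $(l,z)$. By the Gaussian form of (M), both inequalities therefore extend to every $l\in[-h,h]$. □

The independence of $z$ and $z'$ in (A.4), that is, the fresh auxiliary pool, is needed only for (A.6).

**Lemma 9.** *Let $\beta\ne1/2$ and $h\ge a\ge2$. If $\sum_i\sigma_i(h)\le1/a$, then*

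$$\big(a\,\nu(h)\big)^2\le24\,\mathrm e^{-\kappa(h-a)/2}.$$

**Proof.** Put

$$\delta=a\nu(h),\qquad d=\operatorname{sign}(\beta-1/2)\,(h-a),\qquad y=\kappa(h-a).$$

By the definition of $\kappa$,

$$(\beta-1/2)\,d=(\beta+1/2)\,y.\tag{A.8}$$

*Step 1: three aligned points.* Let $N$ be a random index with $\mathbb P(N=i)=\nu_i(h)/\nu(h)$, and let $\tau$ be uniform on $[0,a]$. Take $N$, $\tau$ and the maps $Z_i$ of Lemma 8 independent. Define

$$G_0=g_N\big(\tau,Z_N(\tau)\big),\qquad G_\pm=g_N\big(\tau\pm d,Z_N(\tau\pm d)\big).$$

All three arguments lie in $[-h,h]$. Since $g_N$ and $Z_N$ are affine, $G_0$ is the midpoint of $G_-$ and $G_+$. For every $i$ we may thus set

$$\Delta_i\triangleq L_i(G_+)-L_i(G_0)=L_i(G_0)-L_i(G_-).$$

The density of $\tau+d$ is at most $1/a$. By (A.7) and (A.5), $\mathbb P(N=i,\,G_+\in\mathrm dg)\le\delta^{-1}p_i(g)\gamma(\mathrm dg)$. Summing over $i$ gives

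$$\mathbb P(G_+\in\mathrm dg)\le\delta^{-1}\gamma(\mathrm dg).\tag{A.9}$$

Similarly, by (A.6), $\mathbb P(N=i,\,G_0\in\mathrm dg)=m_i(g)\gamma(\mathrm dg)$ for a function $m_i$ satisfying

$$0\le m_i(g)\le M_i(g)\triangleq\frac{\sigma_i\,\mathbb 1\{0\le L_i(g)\le a\}}{\delta\,n_i(L_i(g))}.\tag{A.10}$$

*Step 2: a second index.* Let $m=\sum_im_i$. Given all the variables above, draw $N'$ with probabilities $m_i(G_0)/m(G_0)$. Conditionally on $G_0$, the indices $N$ and $N'$ are then independent and identically distributed; this is the two-replica device familiar from spin glass theory. Set

$$Q_i=M_i(G_0)\,\mathrm e^{-\beta L_i(G_0)},\qquad\mathsf B=\{m(G_0)>1/2,\ Q_{N'}\le Q_N\}.$$

We have $\mathbb P(m(G_0)\le1/2)=\int m\,\mathbb 1\{m\le1/2\}\,\mathrm d\gamma\le1/2$. By symmetry, $\mathbb P(Q_{N'}\le Q_N\mid G_0)\ge1/2$. Hence

$$\mathbb P(\mathsf B)\ge1/4.\tag{A.11}$$

On $\{m(G_0)>1/2\}$, the conditional probability that $N'=i$ is at most $2M_i(G_0)$. We use this to bound $\mathbb P(\mathsf B)$ from above, splitting according to the size of $\Delta_{N'}$.

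*Step 3: large increments.* Suppose that $M_i(G_0)>0$ and $\Delta_i\ge y$, and write $l=L_i(G_+)$. Then $0\le L_i(G_0)\le a\wedge(l-y)$. As $n_i$ decreases on $[0,\infty)$,

$$M_i(G_0)\,\mathbb 1\{\Delta_i\ge y\}\le\frac{\sigma_i\,\mathbb 1\{L_i(G_+)\ge y\}}{\delta\,n_i\big(a\wedge(L_i(G_+)-y)\big)}.$$

The right-hand side depends on $G_+$ only, so (A.9) applies to it. By (A.3), $n_i(l)/n_i(t)\le\mathrm e^{-(l-t)/2}$ for $0\le t\le l$. Therefore

$$\begin{aligned}\mathbb P(\mathsf B,\ \Delta_{N'}\ge y)&\le\frac2{\delta^2}\sum_i\sigma_i\int_y^\infty\frac{n_i(l)}{n_i(a\wedge(l-y))}\,\mathrm dl\\&\le\frac2{\delta^2}\sum_i\sigma_i\,(a+2)\,\mathrm e^{-y/2}\le\frac{4\,\mathrm e^{-y/2}}{\delta^2}.\end{aligned}\tag{A.12}$$

*Step 4: small increments.* If $Q_i\le Q_N$ and $\Delta_i<y$, then

$$M_i(G_0)=Q_i\,\mathrm e^{\beta L_i(G_0)}\le Q_N\,\mathrm e^{\beta y}\,\mathrm e^{\beta L_i(G_-)}.$$

Moreover,

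$$\sum_i\mathrm e^{\beta L_i(G_-)}=\frac{\mathrm e^{\beta(\tau-d)}}{p_N(G_-)},\qquad Q_N=\frac{\sigma_N\,\mathrm e^{-\beta\tau}}{\delta\,n_N(\tau)}.$$

It follows that

$$\mathbb P(\mathsf B,\ \Delta_{N'}<y)\le\frac{2\,\mathrm e^{\beta(y-d)}}\delta\,\mathbb E\Big[\frac{\sigma_N}{n_N(\tau)\,p_N(G_-)}\Big].$$

By (A.7) at $l=\tau-d$, followed by (A.5) at $l=\tau$,

$$\mathbb E\Big[\frac1{p_N(G_-)}\,\Big|\,N,\tau\Big]\le\frac{\bar c_N\,\mathrm e^{-(\tau-d)/2}}{\nu_N(h)}\le\frac{n_N(\tau)\,\mathrm e^{d/2}}{\nu_N(h)}.$$

In addition, $\mathbb E[\sigma_N/\nu_N(h)]=\sum_i\sigma_i/\nu(h)\le1/\delta$. Using (A.8), we obtain

$$\mathbb P(\mathsf B,\ \Delta_{N'}<y)\le\frac{2\,\mathrm e^{\beta y-(\beta-1/2)d}}{\delta^2}=\frac{2\,\mathrm e^{-y/2}}{\delta^2}.\tag{A.13}$$

Together, (A.11)–(A.13) give $1/4\le6\,\mathrm e^{-y/2}/\delta^2$, which is the claim. □

**Proof of Theorem 2.** Take $a=2/\kappa\ge2$ and $h\ge2a$. Since $\sum_i\int s_i=1$, we have $\int_{h-a}^h\sum_i\sigma_i(h')\,\mathrm dh'\le1$. Hence some $h'\in[h-a,h]$ satisfies the hypothesis of Lemma 9. By Lemmas 7 and 9,

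$$\nu(h)\le\nu(h')\le\frac{\sqrt{24}}a\,\mathrm e^{-\kappa(h-2a)/4}=\sqrt6\,\mathrm e\,\kappa\,\mathrm e^{-\kappa h/4}.$$

Integrating over both tails and using $8\sqrt6\,\mathrm e<\mathrm e^4$ proves (4) for $h\ge4/\kappa$. For smaller $h$, the right-hand side of (4) exceeds 1.

The left-hand side of (4) is also at most 1. It is therefore bounded by $\mathbb P(4(4+\mathcal E)/\kappa>h)$, where $\mathcal E$ is a standard exponential variable. This gives

$$\mu\le16\kappa^{-2}\,\mathbb E[(4+\mathcal E)^2]=416\,\kappa^{-2}.$$

Then (6) follows from (2) and Theorem 1(i).

It remains to prove the lower bound in (5). For $K=1$ and $\ell_1=2$, the energy speed is

$$\mu_\circ\triangleq\mathbb E[R^2(1\wedge\mathrm e^R)]=16\Phi(-1)-8\varphi(1)>0.6,\qquad R\sim\mathcal N(-2,4),$$

where $\Phi$ is the standard normal distribution function.

Next, let $b=\beta-1/2$ and take $K$ orthogonal vectors of length $\ell=1/|b|$. Write $L=L_1(G)$. By the law of large numbers, as $K\to\infty$,

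$$KA_1\to\frac{\mathrm e^{\beta L}}{\mathbb E[\mathrm e^{\beta L}]}\,\big(1\wedge\mathrm e^{-2bL}\big)\quad\text{in probability.}$$

Tilting by $\mathrm e^{\beta L}$ turns the law of $L$ into $\mathcal N(b\ell^2,\ell^2)$, under which $-2bL\sim\mathcal N(-2,4)$. By Fatou's lemma, $\liminf_K\mu\ge\mu_\circ/(2b)^2$. Thus the supremum in (5) is at least $0.6\max\{1,(2\beta-1)^{-2}\}$. Considering $\beta\le1$ and $\beta\ge1$ separately shows that this maximum is at least $\kappa^{-2}/9$. □

### A.3. Extension to finite dimension

**Proof of Theorem 3.** Here $\mathcal I=1$ and $\mathcal V=1/2$, so by (2) it suffices to bound $\mu_T$. Put $q=T^{1/3}$, so that $K\le\mathrm e^q$. The letter $C$ denotes universal constants.

*Long proposals.* By the involution of Section 1.1 and the inequality $2l^2\le5\mathrm e^{l/2}$ for $l\ge0$,

$$\mathbb E[(\Lambda^j)^2\alpha_j]=2\,\mathbb E[(\Lambda^j)_+^2\,\alpha_j]\le5\,\mathbb E[\mathrm e^{\Lambda^j/2}]=5\Big(1+\frac{\ell_j^2}{4T}\Big)^{-T/2}.$$

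Since $\ln(1+8v)\ge2v$ on $[0,1]$, this is at most $5\mathrm e^{-q}$ when $\ell_j^2>32q$. Such indices contribute at most 5 in total.

Deleting them from both sums in (1) can only increase the remaining $\alpha_j$. By (A.1), what is left is the MCTM algorithm for a submatrix of $\Sigma$. We may therefore assume that $\ell_j^2\le32q$ for all $j$.

*Coupling with the limit.* Let $X=\mathbf X_T[0]$ and let $\Xi$ be the $T\times2r$ matrix with rows $T^{-1/2}(\xi_t,\xi_t')$. By (A.1), $Y^i=X+\Xi v_i$ and $\tilde Y^{j,i}=X+\Xi v_{j,i}$, where

$$v_i=(u_i,0),\qquad v_{j,i}=\big(u_j-P_ju_i,\ (\mathrm I-P_j)u_i\big).$$

There are at most $2\mathrm e^{2q}$ such vectors $v$, and each satisfies $|v|^2\le128q$. Put $\varrho=|X|/\sqrt T$ and $\bar G=(G,G')=-\sqrt T\,\Xi^{\top}X/|X|$. The vector $\bar G$ is standard Gaussian, and

$$\ln\frac{\pi_T(X+\Xi v)}{\pi_T(X)}=\langle\bar G,v\rangle-\frac{|v|^2}2+\epsilon(v),\qquad\epsilon(v)=(\varrho-1)\langle\bar G,v\rangle-\frac{|\Xi v|^2-|v|^2}2 .$$

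The main term equals $L_i(G)$ for $v=v_i$, and $L_j(G)+L_i(\tilde G^j)$ for $v=v_{j,i}$.

We apply, with $s=4q$, the standard bounds

$$\mathbb P\big(|\chi_T^2/T-1|>2\sqrt{s/T}+2s/T\big)\le2\mathrm e^{-s},\qquad\mathbb P\big(|\langle\bar G,v\rangle|>|v|\sqrt{2s}\big)\le2\mathrm e^{-s}.$$

Since $\sqrt{q/T}=1/q$, a union bound yields an event $\mathsf F$ with $\mathbb P(\mathsf F^c)\le C\mathrm e^{-2q}$ on which, for all these $v$,

$$|\varrho-1|\le C/q,\qquad|\langle\bar G,v\rangle|\le Cq,\qquad\big||\Xi v|^2-|v|^2\big|\le C.$$

On $\mathsf F$, all the $\epsilon(v)$ are thus bounded by a universal constant. Hence $\alpha_j\le\mathrm e^{C(1+\beta)}A_j$ and $(\Lambda^j)^2\le2L_j(G)^2+C$. The contribution of $\mathsf F$ to $\mu_T$ is at most $\mathrm e^{C(1+\beta)}(2\mu+C)$, which Theorem 2 bounds in terms of $\beta$ alone.

Finally, $\sum_j\alpha_j\le1$ and $\mathbb E[(\Lambda^j)^4]\le Cq^4$. By the Cauchy–Schwarz inequality, the contribution of $\mathsf F^c$ is at most

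$$\mathbb E\big[\max_j(\Lambda^j)^2\,\mathbb 1_{\mathsf F^c}\big]\le\big(CKq^4\mathrm e^{-2q}\big)^{1/2}\le Cq^2\mathrm e^{-q/2},$$

which is bounded. □

### A.4. Application to particular pools and weights

The lower bounds in Theorem 4 and Proposition 6 use a truncation argument that is standard in random coding [17] and in importance sampling [7].

**Proof of Theorem 4.** The upper bound is in Lemma 7. For the lower bound, let $F(g)=\sum_i\varphi(g-u_i)$ and $g'=u_j-g$. When $\beta=1$, we have $p_j(g)=\varphi(g')/F(g)$ and $L_j(g)=(|g|^2-|g'|^2)/2$. At $G=g$, this gives

$$\varphi(g)\,A_j=\frac{\varphi(g)\,\varphi(g')}{F(g)\vee F(g')}.$$

Fix $\eta>0$ and let

$$r=\Big\lfloor\frac{\ln K}{\frac12\ln(2+2\eta)+2\eta}\Big\rfloor .$$

Draw $u_1,\dots,u_K$ independently and uniformly in the centered ball $\mathsf D\subset\mathbb R^r$ of radius $\sqrt{(2+2\eta)r}$. Put

$$\rho=K/\mathrm{vol}(\mathsf D),\qquad t=(2\pi\mathrm e)^{-r/2}\,\mathrm e^{\eta r}.$$

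Since $\mathrm{vol}(\mathsf D)\le(2\pi\mathrm e(2+2\eta))^{r/2}$, we have $t\le\mathrm e^{-\eta r}\rho$.

Let $F_1(g)=\sum_{i\ge2}\varphi(g-u_i)$. Averaging over the pool and changing variables from $(g,u_1)$ to $(g,g')$, we get

$$\mathbb E[\mu]=\mathbb E\left[\frac{(|G|^2-|G'|^2)^2}4\cdot\frac{\rho\,\mathbb 1\{G+G'\in\mathsf D\}}{\big(\varphi(G')+F_1(G)\big)\vee\big(\varphi(G)+F_1(G')\big)}\right],\tag{A.14}$$

where $G$, $G'$ and $F_1$ are independent.

As $K\to\infty$, the law of large numbers gives $\mathbb P(G+G'\in\mathsf D)\to1$ and $\mathbb P(\varphi(G)>t)\to0$. For any $g$, the sum of the terms of $F_1(g)$ exceeding $t$ has mean at most $\rho\,\mathbb P(\varphi(G)>t)=\mathrm o(\rho)$. The sum of the other terms has mean at most $\rho$ and variance at most $t\rho=\mathrm o(\rho^2)$. These bounds do not depend on $g$, so the second factor in (A.14) is at least $1-\mathrm o_{\mathbb P}(1)$.

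Since $(|G|^2-|G'|^2)/(2\sqrt r)\Rightarrow\mathcal N(0,1)$, Fatou's lemma gives $\mathbb E[\mu]\ge(1-\mathrm o(1))\,r$. Some pool does at least as well as the average. Letting $\eta\to0$ completes the proof. □

**Proof of Proposition 5.** Put $R_j(l,z)=\sum_{i\ne j}\mathrm e^{L_i(g_j(l,z))}$, so that

$$S_j(l,z)=\frac{n_j(l)\,\mathrm e^l}{\mathrm e^l+R_j(l,z)}.$$

(i) Since $\langle u_i,u_j\rangle\le0$ for $i\ne j$, $R_j$ is nonincreasing in $l$. Define

$$\omega_j=\int\frac{\gamma_j(\mathrm dz)}{1\vee R_j(0,z)},\qquad k_j(l)=\frac{c_j\,\omega_j\,\mathrm e^{-l^2/(2\ell_j^2)}}{2\cosh(l/2)}.$$

For $l\ge0$ we have $S_j(l,z)\le n_j(l)$ and $S_j(-l,z')\le n_j(l)/R_j(0,z')$, so $\nu_j(l)\le\omega_jn_j(l)$. By symmetry,

$$\nu_j(l)\le(1+\mathrm e^{-|l|})\,k_j(l)\quad\text{for all }l.$$

For $l\ge0$ we also have $\mathrm e^l+R_j(l,z)\le(1+\mathrm e^l)(1\vee R_j(0,z))$, whence $s_j(l)\ge k_j(l)$. If $\Sigma$ is diagonal, $R_j$ does not depend on $l$ and this holds for all $l$. Thus $\sum_j\int k_j$ is at most 2, and at most 1 in the diagonal case.

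The function $l^2(1+\mathrm e^{-|l|})$ increases with $|l|$, while $\mathrm e^{-l^2/(2\ell_j^2)}$ decreases. Chebyshev's association inequality under the probability density $1/(2\pi\cosh(l/2))$ gives

$$\int l^2\nu_j\le\Big(\frac1\pi\int l^2\,\mathrm e^{-|l|/2}\,\mathrm dl\Big)\int k_j=\frac{32}\pi\int k_j .$$

Summing over $j$ proves (i).

(ii) Choose the common length $\ell$ so that $Kc_1=1/10$. By (A.3), $\ell^2\sim8\ln K$.

Let $|l|\le1$, $i\ne j$ and $K$ be large. Under $\gamma_j$, the variable $L_i(g_j(l,z))$ is Gaussian with mean at most $-\ell^2/2$ and variance at most $\ell^2$. Splitting according to whether it exceeds its mean,

$$\int\big(1\wedge\mathrm e^{L_i(g_j(l,z))}\big)\,\gamma_j(\mathrm dz)\le\mathrm e^{-\ell^2/2}+\int(1\wedge\mathrm e^v)\,n_1(v)\,\mathrm dv\le\mathrm e^{-\ell^2/2}+4c_1\le5c_1 .$$

Hence $\gamma_j(R_j(l,\cdot)\ge1)\le5Kc_1=1/2$. Restricting (A.4) to $R_j(l,z)<1$ and $R_j(-l,z')<1$ yields

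$$\nu(l)\ge\frac{\mathrm e^{-l^2/(2\ell^2)}}{80\cosh(l/2)},\qquad|l|\le1.$$

The claim follows since $\mathcal I\lambda=\ell^2\int\nu$. □

**Proof of Proposition 6.** The upper bound in (i) is in Lemma 7. For any weight function, $\nu$ is even and $\mathbb E[\mathrm e^{L_j(G)}]=1$. By Markov's inequality, $\int_{|l|>h}\nu\le1\wedge2K\mathrm e^{-h}$. Therefore $\mu\le\mathbb E[(\ln2K+\mathcal E)^2]=(1+\ln2K)^2+1$.

Up to a constant factor, the two weight functions of the statement are $w(l)=\mathrm e^{l/2}\cosh(\theta l)$ with $\theta=0$ and $\theta=1/2$. Fix $\eta\in(0,1/2)$ and take orthogonal vectors of common length $\ell$, where

$$\tfrac12(\theta+\tfrac12)^2\ell^2=(1-2\eta)\ln K.$$

We have $\bar w\triangleq\mathbb E[w(L_1(G))]=\exp(\theta^2\ell^2/2-\ell^2/8)$. Let $L^*$ have density $wn_1/\bar w$, which is the equal mixture of $\mathcal N(\theta\ell^2,\ell^2)$ and $\mathcal N(-\theta\ell^2,\ell^2)$. Since $w(l)=\mathrm e^lw(-l)$,

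$$\mu=\mathbb E\left[(L^*)^2\,\frac{K\bar w}{\big(w(L^*)+W\big)\vee\big(w(-L^*)+W'\big)}\right],\tag{A.15}$$

where $W$ and $W'$ are independent of $L^*$, and each is a sum of $K-1$ independent copies of $w(L_1(G))$.

As $|L^*|=\theta\ell^2+\mathrm O_{\mathbb P}(\ell)$,

$$\ln\frac{w(\pm L^*)}{\bar w}\le(\theta+\tfrac12)|L^*|-\ln\bar w=(1-2\eta)\ln K+\mathrm O_{\mathbb P}(\ell).$$

Thus $\mathbb P(w(\pm L^*)>K^{1-\eta}\bar w)\to0$. Truncating the terms of $W$ at $K^{1-\eta}\bar w$, and bounding the variance of the truncated sum, gives

$$\frac{\mathbb E|W-\mathbb E[W]|}{K\bar w}\le K^{-\eta/2}+2\,\mathbb P\big(w(L^*)>K^{1-\eta}\bar w\big)\to0.$$

The same holds for $W'$. The fraction in (A.15) therefore tends to 1 in probability.

The variable $(L^*)^2/(\theta^2\ell^4+\ell^2)$ converges in law to a variable with mean one. By Fatou's lemma, $\mu\ge(1-\mathrm o(1))(\theta^2\ell^4+\ell^2)$. This lower bound is asymptotic to $8(1-2\eta)\ln K$ for $\theta=0$, and to $(1-2\eta)^2(\ln K)^2$ for $\theta=1/2$. Letting $\eta\to0$ completes the proof. □

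## References

[1] C. Andrieu, A. Lee, S. Power, A.Q. Wang, Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles, Ann. Appl. Probab. 34 (2024) 4022–4071.

[2] M. Bédard, R. Douc, E. Moulines, Scaling analysis of multiple-try MCMC methods, Stochastic Process. Appl. 122 (2012) 758–786.

[3] J. Bierkens, K. Kamatani, G.O. Roberts, High-dimensional scaling limits of piecewise deterministic sampling algorithms, Ann. Appl. Probab. 32 (2022) 3361–3407.

[4] R. Caprio, S. Power, A.Q. Wang, Analysis of Multiple-try Metropolis via Poincaré inequalities, Preprint, 2025, arXiv:2504.18409.

[5] S. Caracciolo, A. Pelissetto, A.D. Sokal, A general limitation on Monte Carlo algorithms of Metropolis type, Phys. Rev. Lett. 72 (1994) 179–182.

[6] H. Chang, C. Lee, Z.T. Luo, H. Sang, Q. Zhou, Rapidly mixing multiple-try Metropolis algorithms for model selection problems, Adv. Neural Inf. Process. Syst. 35 (2022) 25842–25855.

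[7] S. Chatterjee, P. Diaconis, The sample size required in importance sampling, Ann. Appl. Probab. 28 (2018) 1099–1135.

[8] R.V. Craiu, C. Lemieux, Acceleration of the multiple-try Metropolis algorithm using antithetic and stratified sampling, Stat. Comput. 17 (2007) 109–120.

[9] S.N. Ethier, T.G. Kurtz, Markov Processes: Characterization and Convergence, Wiley, New York, 1986.

[10] P. Gagnon, F. Maire, G. Zanella, Improving multiple-try Metropolis with local balancing, J. Mach. Learn. Res. 24 (2023) 1–59.

[11] J.S. Liu, F. Liang, W.H. Wong, The multiple-try method and local optimization in Metropolis sampling, J. Amer. Statist. Assoc. 95 (2000) 121–134.

[12] R.J. McCann, A convexity principle for interacting gases, Adv. Math. 128 (1997) 153–179.

[13] F. Pozza, G. Zanella, On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms, Preprint, 2024, arXiv:2410.23174.

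[14] A. Prékopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34 (1973) 335–343.

[15] G.O. Roberts, A. Gelman, W.R. Gilks, Weak convergence and optimal scaling of random walk Metropolis algorithms, Ann. Appl. Probab. 7 (1997) 110–120.

[16] N. Shkeir, T. Grafke, Optimal scaling and curvature correction for constrained MCMC on spheres, Preprint, 2026, arXiv:2610.17946.

[17] A.D. Wyner, The common information of two dependent random variables, IEEE Trans. Inform. Theory 21 (1975) 163–179.
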